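# Sharp Limits of Transfer Learning under Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transfer learner searches for its target using several separate information resources. Williams, Tadesse, Sam, Sun and Montañez bounded its probability of success in terms of the information in each resource, with an additive slack of one bit. The sharp form of Fano's inequality lowers that slack to a binary entropy. We show that this is still not optimal, and we determine the optimal additive term in the limit of sparse targets. Conditionally independent resources must pay a strictly positive coordination cost, given by an explicit finite-dimensional minimum. The improved bound needs no further assumptions and covers any number of sources. It is attained asymptotically by a scheme that consults the resources in decreasing order of information.

**Keywords:** Transfer Learning · Algorithmic Search Framework · Fano's Inequality

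## 1 Introduction

In transfer learning, an algorithm working on a recipient problem has two things to draw on: the recipient's own resource $F_R$, and knowledge extracted from a source resource $F_S$. Williams et al. [14] studied how much these can help in finding a target set $T$ that occupies a fraction $p$ of a search space. Their Transfer Learning under Dependence theorem bounds the probability of success by

$$
\phi_{TL}\le \frac{I(F_S;T)+I(F_R;T)+D(P_T\|\mathcal U)+\log 2}{I_\Omega}, \tag{1}
$$

where $I_\Omega=\log(1/p)$ and $\mathcal U$ is the uniform law on target sets. Our logarithms are natural, so their one bit appears as $\log 2$. They observed that (1) is loose and raised the possibility of tightening it.

We find the best replacement for $\log 2$ as $p\to0$. It is $h(\phi_{TL})-\Delta$, where $h$ is the binary entropy and $\Delta$ is a quantity that we call the *coordination cost*. The cost arises because resources generated separately may recommend different elements, and some of their information must go into telling the algorithm which one to follow. We define this cost, prove that every algorithm pays it, and construct problems in which nothing more is paid. We finish by evaluating it in examples.

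## 2 Distinctions from Prior Work

Inequality (1) derives from the dependence theorems of Montañez [8] and Sam et al. [11], which are versions of Fano's inequality. To our knowledge, the strongest earlier bound in the same quantities is the binary divergence form of that inequality (see Han and Verdú [5] and Gerchinovitz, Ménard and Stoltz [4]):

$$
\mathrm{kl}(\phi_{TL}\|p)\le I(F_S;T)+I(F_R;T)+D(P_T\|\mathcal U). \tag{2}
$$

Here $\mathrm{kl}$ is the Kullback–Leibler divergence between Bernoulli laws. Since $\mathrm{kl}(\phi\|p)\ge\phi I_\Omega-h(\phi)$, inequality (2) replaces $\log2$ by $h(\phi_{TL})$.

For a single resource, (2) cannot be improved. Yueksel [15] recently determined the exact information frontier for transfer when the source observations can be designed jointly. For a uniform prior and unique answers it equals the Fano value. Our result improves on (2) itself, by using conditional independence for more than subadditivity of information. Work on information combining [7,13] also treats conditionally independent observations, but bounds their joint mutual information for binary symmetric inputs.

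Part of our proof concerns the allocation of one object among independent agents. It uses the necessary conditions of Border [2] and a splitting argument in the spirit of Rimoldi and Urbanke [9]. Andreyanov, Krasikov and Suzdaltsev [1] characterize the extremal allocations as score rules, and Huang et al. [6] solve a related staircase optimization for power functions. Lemma 2 shows that, for the objectives arising here, a rule that visits each agent only once is optimal.

## 3 Background

### 3.1 The Search Framework

A search problem [8] has a finite search space $\Omega$, a target set $T\subset\Omega$ of fixed size $k$, and an information resource $F$ taking finitely many values. We write $p=k/|\Omega|$ and $D_T=D(P_T\|\mathcal U)$.

Under a decomposable probability-of-success metric [11], an algorithm determines a distribution on $\Omega$ from $F$. Its expected success is $\phi_{TL}=\Pr(\omega\in T)$, where $\omega$ is drawn from that distribution. Thus an algorithm is, for our purposes, a possibly randomized map from $F$ to $\Omega$.

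### 3.2 Transfer from Several Sources

In the dependence structure of [14], $F_S$ and $F_R$ are conditionally independent given $T$. The algorithm sees $F_R$ together with learned knowledge $L$ computed from $F_S$. The choice $L=F_S$ is allowed.

We consider any number of resources $F=(F_1,\dots,F_m)$ that are conditionally independent given $T$. The setting of [14] is the case $m=2$. Put $I_j=I(F_j;T)$. A resource with $I_j=0$ is independent of the target and the other resources, so it can be absorbed into the algorithm's randomness. We call the remaining resources *informative* and order them so that their *information shares*

$$
\alpha_j=\frac{I_j}{I_1+\dots+I_m}
$$

are nonincreasing.

## 4 Preliminaries

### 4.1 Coordination Cost

Let $0<\phi<1$ and $d\ge0$, and let $\alpha_1\ge\dots\ge\alpha_m>0$ sum to one. For a probability vector $A$, write $R_j=A_j+\dots+A_m$ and $R_{m+1}=0$. The **coordination cost** is

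$$
\Delta(\phi,\alpha,d)=\min_{A,\nu,\theta}\Big\{\phi\,D(\alpha\|A)+(1-\phi)\sum_{j=1}^m\nu_j\log\frac{\nu_j}{\theta_jR_j}\Big\}, \tag{3}
$$

where $A,\nu,\theta$ range over probability vectors of length $m$ with

$$
D\big(\phi\alpha+(1-\phi)\nu\,\big\|\,\theta\big)\le d .
$$

The objective and constraint are lower semicontinuous on a compact set. Hence the minimum is attained and $\Delta$ is lower semicontinuous. It is also nonincreasing in $d$.

The variables describe a priority scheme. Resource $j$ is responsible for a fraction $\theta_j$ of the search space, which accounts for a fraction $\alpha_j$ of the successes and $\nu_j$ of the failures. The algorithm follows the first resource that does not abstain. When every resource draws from a default law that ignores the target, resource $j$ is reached with probability $R_j$ and followed with probability $A_j$.

## 5 Theoretical Results

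We first describe the size of the cost. All proofs are in the Appendix.

**Theorem 1 (Range of the Coordination Cost).**

1. *We have $0\le\Delta(\phi,\alpha,d)\le\phi e^{-d/\phi}$, and $\Delta(\phi,\alpha,d)>0$ if and only if $m\ge2$.*
2. *With $q=\min\{\phi,1-\phi\}$,*
$$
h(\phi)-\Delta(\phi,\alpha,0)\ \ge\ q\log\frac{e}{2q}.
$$
*For fixed $\phi$, the difference between the two sides tends to zero as the largest share $\alpha_1$ tends to zero.*

So the cost is positive whenever both the source and the recipient are informative. Our main result adds it to the left side of (2). We write $x_+=\max\{x,0\}$.

**Theorem 2 (Sharp Transfer Learning under Dependence).** *For every $m$ there is a constant $C_m$ with the following property. Consider any search problem with $m$ informative, conditionally independent resources, and any algorithm with $p<\phi_{TL}<1$. Put $N=\log(\phi_{TL}/p)$ and*

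$$
\widetilde\Delta=\Big(\Delta(\phi_{TL},\alpha,D_T)-C_m\,\phi_{TL}\,N^{-1/4}\Big)_+ .
$$

*Then*

$$
\mathrm{kl}(\phi_{TL}\|p)+\widetilde\Delta\ \le\ \sum_{j=1}^m I_j+D_T. \tag{4}
$$

*In particular,*

$$
\phi_{TL}\le\frac{\sum_j I_j+D_T+h(\phi_{TL})-\widetilde\Delta}{I_\Omega}. \tag{5}
$$

The constant does not depend on the search space, the target size, the prior or the resources. Inequality (4) is never weaker than (2). For fixed $\phi_{TL}$, $\alpha$ and $D_T$ with $m\ge2$, it is strictly stronger once $p$ is small, and the gain tends to $\Delta>0$. The next theorem shows that no larger gain is possible.

**Theorem 3 (Optimal Probability of Successful Transfer).** *Fix $\phi,\alpha,d$ as in Section 4. Let $\phi_n^*$ be the supremum of $\phi_{TL}$ over all algorithms and all problems with $m$ conditionally independent resources such that*

$$
p=1/n,\qquad I_j\le\alpha_j\phi I_\Omega\quad(1\le j\le m),\qquad D_T\le d .
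$$

*Then, as $n\to\infty$,*

$$
\phi_n^*=\frac{\phi I_\Omega+d+h(\phi)-\Delta(\phi,\alpha,d)+o(1)}{I_\Omega}.
$$

*This value is attained by problems with $k=1$ in which the algorithm follows the first resource that does not abstain.*

Here $\phi I_\Omega$ is the total information budget, so the formula is (1) with an equality and with the correct additive term. Resources could also encode complementary pieces of the target, check one another, or report graded confidence. None of these does better than a fixed order of priority at this precision.

## 6 Examples and Applications

### 6.1 One Source and One Recipient

Take $m=2$ and a uniform prior, and put $a=\phi\alpha_2$ and $b=(1-\phi)\nu_2$. The constraint in (3) determines $\theta$, and the best choice of $A_2$ is $(a+b)/(\phi+b)$. Therefore

$$
\Delta-h(\phi)=\min_{0\le b\le1-\phi}\Big\{a\log a+b\log b+(\phi+b)\log(\phi+b)-(a+2b)\log(a+b)+(1-\phi-b)\log\frac{1-\phi-b}{1-a-b}\Big\}.
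$$

Suppose the source and the recipient each carry information $I_\Omega/4$, so that $\phi=1/2$. Both (1) and (2) give an asymptotic additive term of one bit. Evaluating the minimum numerically shows that the optimal term is about $0.606$ nats, or $0.87$ bits.

### 6.2 Many Sources

Now divide the same total equally among $m$ resources. By Theorem 1, the optimal term tends to exactly $1/2$ nat, or about $0.72$ bits, as $m\to\infty$.

At a given success probability and total information, the cost lowers the largest feasible value of $1/p$ by a factor of $e^{\Delta/\phi}$ relative to (2). If we let $m\to\infty$ and then $\phi\to0$, this factor tends to $2$.

## 7 Conclusion

For sparse targets, the best additive term in the Transfer Learning under Dependence bound is $h(\phi_{TL})-\Delta$. The limit on success therefore depends on how information is divided among the resources, which neither (1) nor (2) detects.

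Two questions remain. We have not optimized $C_m$ or the exponent $1/4$, so we claim no numerical gain over (2) in small search spaces. Also, Theorem 2 holds for every $k$, but the matching problems have $k=1$. A bound that depends on $k$ as well as $p$ might be stronger for larger targets.

## Appendix: Proofs

With $a_j=\phi\alpha_j$ and $b_j=(1-\phi)\nu_j$, the objective in (3) equals $h(\phi)$ plus

$$
\sum_j\Big(a_j\log\frac{a_j}{A_j}+b_j\log\frac{b_j}{\theta_jR_j}\Big). \tag{6}
$$

We use the variational inequality [3]

$$
\mathbb E_\mu G\le D(\mu\|\mu')+\log\mathbb E_{\mu'}e^G . \tag{7}
$$

For $0\le G\le1$ and $\Lambda>0$, it implies

$$
\Lambda\,\mathbb E_\mu G\le D(\mu\|\mu')+e^\Lambda\,\mathbb E_{\mu'}G. \tag{8}
$$

Also, if $\ell=\log(d\mu/d\mu')$, then $D(\mu\|\mu')\ge\mathbb E_\mu[\ell-1+e^{-\ell}]\ge\mathbb E_\mu(|\ell|-1)_+$. Hence

$$
\mu(|\ell|\ge\Lambda)\le \frac{D(\mu\|\mu')}{\Lambda-1}\qquad(\Lambda>1). \tag{9}
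$$

### Proof of Theorem 1

*Part 1.* The objective is the sum of the nonnegative terms $\phi D(\alpha\|A)$, $(1-\phi)D(\nu\|\theta)$ and $(1-\phi)\sum_j\nu_j\log(1/R_j)$. It vanishes exactly when $A=\alpha$ and $\nu=\theta=e_1$, the first unit vector. That point is feasible if and only if $m=1$.

For the upper bound, put $\epsilon=e^{-d/\phi}$ and take $A=\alpha$, $\nu=e_1$ and $\theta=\epsilon\phi\alpha+(1-\epsilon\phi)e_1$. By data processing, the constrained divergence is at most $\mathrm{kl}(\phi\|\epsilon\phi)\le d$. The objective is at most $-(1-\phi)\log(1-\epsilon\phi)\le\epsilon\phi$.

*Part 2.* When $d=0$, the constraint says $\theta_j=a_j+b_j$. Put $\zeta=\min\{1,2(1-\phi)\}$ and $\kappa=\zeta-1-\log\zeta$. Define the increasing function $z:[0,1]\to[0,\zeta]$ by $u=z(u)e^{1+\kappa-z(u)}$. Then $e^z\,du=e^{1+\kappa}(1-z)\,dz$, so

$$
Z:=\int_0^1e^{z(u)}du=e^\zeta(1-\zeta/2).
$$

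Checking the cases $\phi\le1/2$ and $\phi>1/2$ gives $\kappa q=\kappa(1-\phi)$ and

$$
\phi\log(\phi/Z)-\kappa q=-q\log\frac e{2q}. \tag{10}
$$

The densities $\mathsf a(u)=\phi e^{z}/Z$ and $\mathsf b(u)=\mathsf a(u)z/(1-z)$ have integrals $\phi$ and $q$. Choose $A$ so that $\mathsf a$ has mass $a_j$ on $[R_{j+1},R_j]$, and let $b_j$ be the mass of $\mathsf b$ there. The log-sum inequality and $u\le R_j$ bound (6) above by

$$
\int_0^1\big(\mathsf a\log\mathsf a+\mathsf b\log(z/u)\big)\,du=\phi\log(\phi/Z)-\kappa q .
$$

Add the missing mass $1-\phi-q$ to $b_1$. This can only lower (6), because $R_1=1$ and $b\log\frac b{a+b}$ decreases in $b$. By (10), the stated inequality follows.

For the limit, the inequality $b\log\frac{b}{(a+b)z}\ge b-(a+b)z$ gives $b\log\frac b{(a+b)u}\ge-\kappa b-az(u)$. So at every feasible point, (6) is at least

$$
\phi\log\phi-\kappa q+\phi\sum_j\alpha_j\log\frac{\alpha_j}{A_je^{z(R_j)}} .
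$$

The indices with $A_j>\sqrt{\alpha_1}$ have total $\alpha$-mass at most $\sqrt{\alpha_1}$, and their denominators sum to at most $e$. Since $e^{z}$ is monotone with values in $[1,e]$, the other denominators sum to at most $Z+(e-1)\sqrt{\alpha_1}$. Applying the log-sum inequality to each group shows that the last sum is at least $-\log Z-o(1)$ as $\alpha_1\to0$. Now use (10). ∎

### Two Lemmas for Theorem 2

The first lemma puts the cost in dual form.

**Lemma 1 (Dual Form of the Cost).** *Fix $\phi,\alpha,d$ with $m\ge2$, and fix $\epsilon>0$. There is a continuous nonincreasing function $\psi:[0,1]\to\mathbb R$ with the following properties.*

*(a) The function $e^\psi$ is concave, and $\psi(u)-\psi(v)\le2\sqrt{(v-u)_+}$.*

*(b) Let finite families $a_t,b_t\ge0$ and $\theta_t>0$ have sums $\phi$, $1-\phi$ and $1$, with $D(a+b\|\theta)\le d$. Then for all $v_t\in(0,1]$,*
$$
\sum_tb_t\log\frac{b_t}{(1-\phi)\theta_tv_t}\ge\sum_ta_t\psi(v_t).
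$$

*(c) Every probability vector $A$ satisfies*
$$
\phi\Big(D(\alpha\|A)+\sum_j\alpha_j\psi(R_j)\Big)\ge\Delta(\phi,\alpha,d)-\epsilon .
$$

*Proof.* For $y=(\lambda,\xi,\kappa)\in[0,\infty)^2\times\mathbb R$ and $0<u\le1$, define

$$
L_y(a,b,\theta)=b\log\frac b{(1-\phi)\theta}+\lambda(a+b)\log\frac{a+b}\theta+\xi\theta+\kappa b-\frac a\phi\big(\lambda d+\xi+\kappa(1-\phi)\big),
$$

$$
\psi_y(u)=\inf_{b\ge0,\ \theta>0}\big[L_y(1,b,\theta)-b\log u\big].
$$

As an infimum of affine functions, $\psi_y(u)$ is concave and upper semicontinuous in $y$. Let $Y$ be the convex set on which $\lambda,\xi>0$ and $\psi_y(1)>-\infty$. We show that (a) and (b) hold for every $y\in Y$, and that (c) holds for some $y\in Y$.

*(a)* Let $\lambda,\xi>0$, and put $\sigma=\lambda/(1+\lambda)$ and $\Phi(b)=\min_\theta L_y(1,b,\theta)$. Up to an affine function of $b$,

$$
\Phi(b)=b\log b+\lambda(1+b)\log(1+b)-(1+\lambda)(b+\sigma)\log(b+\sigma).
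$$

Therefore

$$
\Phi''(b)=\frac{\sigma}{b(1+b)(b+\sigma)} .
$$

We have $\Phi'(0+)=-\infty$. The limit $\Phi'(\infty)$ is finite, and it is positive for large $\kappa$, so $Y$ is nonempty. For every $y\in Y$ it is nonnegative.

Fix $y\in Y$ and write $\psi=\psi_y$. For $0<u<1$, the minimizer $b=b(u)$ solves $\Phi'(b)=\log u$. Thus

$$
\psi'=-\frac bu,\qquad ub'=\frac{b(1+b)(b+\sigma)}\sigma\ge b(1+b).
$$

It follows that $\psi''+(\psi')^2=(b+b^2-ub')/u^2\le0$, so $e^\psi$ is concave on $(0,1)$. Next,

$$
\log\frac1u\le\int_b^\infty\Phi''(x)\,dx\le\int_b^\infty\frac{\sigma(2x+\sigma)\,dx}{x(x+\sigma)(x^2+\sigma x+\sigma)}=\log\Big(1+\frac\sigma{b(b+\sigma)}\Big),
$$

which gives

$$
b(1+b)\le\frac{b(b+\sigma)}\sigma\le\frac u{1-u}. \tag{11}
$$

The number $b_0=u/\sqrt{1-u}$ satisfies $b_0(1+b_0)\ge u/(1-u)$. Hence $b\le b_0$, that is, $0\le-\psi'(u)\le(1-u)^{-1/2}$. So $\psi$ extends continuously to $0$. It is continuous at $1$ because $\psi(1)=\inf_{u<1}\psi(u)$. Integrating the derivative bound completes (a).

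*(b)* By homogeneity, $L_y(a,b,\theta)-b\log v\ge a\psi_y(v)$ for $a>0$. By continuity this also holds for $a=0$. Sum over $t$ and use the constraints.

*(c)* Let $\mathcal L(A,y)$ be the left side of (c) with $\psi=\psi_y$. For positive $A$, use the coordinates $z_j=\log\frac{R_j}{1-R_j}$, which range over the convex set $z_2>\dots>z_m$. We claim that $\mathcal L$ is convex in these coordinates.

By (11), $(1-u)b'\le1+b$, so $(1-u)(1+b)$ is nonincreasing in $u$. The derivative of $\psi(u)-\log(1-u)$ with respect to $\log\frac u{1-u}$ is $1-(1-u)(1+b)$. That function is therefore convex in this coordinate. Now $-\log A_1=\log(1+e^{z_2})$, and for $j\ge2$, with $e^{z_{m+1}}=0$,

$$
\psi(R_j)-\log A_j=\big[\psi(R_j)-\log(1-R_j)\big]+\log(1+e^{z_{j+1}})-\log(e^{z_j}-e^{z_{j+1}}).
$$

Each of the three summands is convex, which proves the claim.

By (a), any $A$ with $D(\alpha\|A)>2$ gives a larger value of $\mathcal L$ than $A=\alpha$. We may thus restrict $z$ to a compact convex set that does not depend on $y$. Sion's theorem [12] allows the exchange of minimum and supremum for a real function that is convex and lower semicontinuous on a compact convex set in one variable, and concave and upper semicontinuous on a convex set in the other. It gives

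$$
\sup_{y\in Y}\min_A\mathcal L(A,y)=\min_A\sup_{y\in Y}\mathcal L(A,y). \tag{12}
$$

For fixed positive $A$, the function $y\mapsto\sum_ja_j\psi_y(R_j)$ is the Lagrange dual of the following convex program: minimize $\sum_jb_j\log\frac{b_j}{(1-\phi)\theta_jR_j}$ over $b\ge0$ and $\theta>0$, subject to

$$
\sum_j(a_j+b_j)\log\frac{a_j+b_j}{\theta_j}\le d,\qquad\sum_j\theta_j\le1,\qquad\sum_jb_j=1-\phi .
$$

A convex program has no duality gap if its value, as a function of the right-hand sides, is finite and lower semicontinuous at the given point [10, §30]. This holds here. The program is feasible, and since all $a_j>0$, bounded changes of the right-hand sides keep the feasible points in a compact subset of the domain.

Restricting the multipliers to $Y$ does not change the dual supremum. Indeed, any multiplier with finite dual value can be mixed with an arbitrarily small amount of a point of $Y$, and the dual function is concave. Finally, enlarging $\theta$ only helps, so we may take $\sum_j\theta_j=1$. The right side of (12) is therefore at least $\Delta$, which proves (c). ∎

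The second lemma reduces an arbitrary rule for choosing among independent resources to a priority rule.

**Lemma 2 (Optimality of Priority).** *Let $K:[0,1]\to(0,\infty)$ be continuous, concave and nonincreasing. Let $F_1,\dots,F_m$ be independent with finite ranges, and let $g_j(F)\ge0$ sum to one. Put*

$$
u_j=\mathbb E[g_j\mid F_j],\qquad V_j=\mathbb E\frac{u_j}{K(u_j)} .
$$

*If $V_{(1)}\ge\dots\ge V_{(m)}$ is the sorted list, then some probability vector $A$ satisfies $V_{(j)}\le A_j/K(R_j)$ for all $j$.*

*Proof.* Consider a box with side lengths $r_1,\dots,r_m$, initially all equal to one. A *move* of player $j$ shortens $r_j$ by some length $y\le r_j$. The move has *height* $u=\prod_{i\ne j}r_i$, removes volume $yu$, and *earns* $yu/K(u)$. A *schedule* is a finite sequence of moves.

*Step 1: some schedule earns at least $V_j$ for every player $j$.*

Suppose we have finitely many items, each with an owner, a length and a real demand. Suppose also that the items of player $j$ have total length at most $r_j$. For a set $B$ of items, let $z(B)$ be its total demand, and let $\rho(B)$ be the volume removed by executing all its lengths from the current box. We claim that if $z(B)\le\rho(B)$ for every $B$, then the items can be cut into moves and ordered so that each item removes at least its demand.

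We use induction on the number of items. Execute one item $e$ continuously, deducting the length used from its length and the volume removed from its demand. For sets containing $e$, the slack $\rho(B)-z(B)$ stays constant. If all constraints hold until $e$ is finished, then its demand has been met, and induction handles the other items.

Otherwise, stop at a moment when all constraints hold and some nonempty $B\not\ni e$ is tight. Schedule $B$ by induction. Every set $B'$ of remaining items satisfies $z(B')\le\rho(B\cup B')-\rho(B)$, which is its constraint in the new box. Induction handles these items too, and the claim follows.

Now give player $j$ one item for each value $f_j$, with length $\Pr(F_j=f_j)$ and demand $\Pr(F_j=f_j)u_j(f_j)$. The constraints are Border's inequalities:

$$
z(B)=\mathbb E\sum_jg_j\mathbf 1\{F_j\in B\}\le\Pr(F_j\in B\text{ for some }j)=\rho(B).
$$

The function $u/K(u)$ is convex and nondecreasing, being a product of two nonnegative functions with those properties. Jensen's inequality, applied to each item, completes Step 1.

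*Step 2: each player needs at most one move.*

Among the schedules that earn at least $V_j$ for every $j$, take one with the fewest moves. Each of its moves removes positive volume. If some player moves twice, the schedule ends with a sequence $j,\mathsf B,j,\mathsf B'$ in which the players of $\mathsf B,j,\mathsf B'$ are distinct. The block $\mathsf B$ is nonempty, since adjacent moves of one player can be merged.

Let $r$ and $x_1$ be the side lengths and the volume before this sequence. Let $x$ and $\bar x$ be the volumes after the first and second moves of $j$. We vary $x$, keeping $\bar x$ and the earnings of the other players fixed.

A player $i$ in $\mathsf B$ or $\mathsf B'$ who moves at volume $s$ and earns $V$ leaves volume $s-VK(s/r_i)$. The move is legal exactly when this is nonnegative. In particular, $\mathsf B'$ is unaffected by $x$. The map $s\mapsto s-VK(s/r_i)$ is continuous, convex and increasing. It is negative at $0$, and its ratio to $s$ is nondecreasing.

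Let $M(x)$ be the volume after $\mathsf B$, which is a composition of such maps. Then $x$ may range over an interval $[x_0,x_1]$ with $x_0>0$ and $M(x_0)=\bar x$. On this interval $M$ is convex, and $M(x)/x\in[0,1]$ is nondecreasing.

The two moves of $j$ have heights $\tau=x_1/r_j$ and $\tau M(x)/x$. Put $\hat K(y)=K(\tau y)/K(\tau)\ge1$. Together the two moves earn $\Gamma(x)/K(\tau)$, where

$$
\Gamma(x)=x_1-x+\frac{M(x)-\bar x}{\hat K(M(x)/x)} .
$$

Let $\gamma=x_1-\max\{\Gamma(x_0),\Gamma(x_1)\}$. Since $\Gamma\le x_1$ and $\Gamma(x_0)=x_1-x_0$, we have $0\le\gamma\le x_0$. We show that $\Gamma$ is largest at an endpoint, that is,

$$
M(x)-\bar x\le(x-\gamma)\,\hat K(M(x)/x). \tag{13}
$$

Since $\hat K$ is nonincreasing, it suffices to prove (13) with $M$ replaced by its chord $c_0x-c_1\ge M(x)$. Here $c_1\ge0$, because $M(x)/x$ is nondecreasing. The function $\hat K$ is an infimum of affine functions $\beta_0-\beta_1y$ with $\beta_1\ge0$. For each of these,

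$$
(x-\gamma)\big(\beta_0-\beta_1c_0+\beta_1c_1/x\big)=(\text{affine in }x)-\frac{\beta_1c_1\gamma}{x}
$$

is concave. After the replacement, the right side of (13) is therefore concave and the left side is affine. The inequality holds at both endpoints, so it holds throughout.

At either endpoint, one move of $j$ disappears. This contradicts minimality.

*Step 3: sorting.*

When each player moves only once, the height of a move equals the current volume. Lowering the earnings to exactly $V_j$ only increases later volumes. So, in some order, applying the maps $M_V(x)=x-VK(x)$ for $V=V_1,\dots,V_m$ to the initial value $1$ keeps the value nonnegative.

Suppose $V<V'$ are applied consecutively at volume $x$. By monotonicity, $M_{V'}(x)\ge0$. Concavity gives

$$
K(M_V(x))\ge\frac V{V'}K(M_{V'}(x))+\Big(1-\frac V{V'}\Big)K(x),
$$

which rearranges to $M_V(M_{V'}(x))\ge M_{V'}(M_V(x))$. We may therefore use decreasing order. Set $R_1=1$ and $R_{j+1}=M_{V_{(j)}}(R_j)$ for $j<m$. The vector with $A_j=R_j-R_{j+1}$ for $j<m$ and $A_m=R_m$ is as required. ∎

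### Proof of Theorem 2

Write $\phi=\phi_{TL}$. All implied constants depend only on $m$. We may assume that $\omega=\omega(F)$ is deterministic. To arrange this, append to $F_1$ an independent random table of the algorithm's responses, which changes none of the quantities in the theorem.

Let $P$ be the law of $(T,F)$, and put

$$
Q=\mathcal U\otimes P_{F_1}\otimes\dots\otimes P_{F_m},\qquad S=\{\omega(F)\in T\}.
$$

Conditional independence gives $D(P\|Q)=\sum_jI_j+D_T$. The divergence between the $(T,F_j)$-marginals is $I_j+D_T$. Since $Q(S\mid F)=p$, data processing gives $\mathrm{kl}(\phi\|p)\le D(P\|Q)$. This proves (4) whenever $\widetilde\Delta=0$, in particular for $m=1$.

Let $P^+$ and $Q^+$ be the laws conditioned on $S$, and let $P^-=P(\cdot\mid S^c)$. Write $\mathbb E^+$ for expectation under $P^+$. Note that $F$ has the same law under $Q^+$ as under $Q$. Splitting the divergence over $S$ and $S^c$ gives

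$$
\sum_jI_j+D_T=\phi N+(1-\phi)\log(1-\phi)+\mathcal E,
$$

where

$$
\mathcal E=\phi D(P^+\|Q^+)+(1-\phi)D(P^-\|Q)\ge0 .
$$

We have $\phi N+(1-\phi)\log(1-\phi)\ge\mathrm{kl}(\phi\|p)-p$ and $p=\phi e^{-N}$. It is therefore enough to prove

$$
\mathcal E\ge\Delta(\phi,\alpha,D_T)-O(\phi N^{-1/4}). \tag{14}
$$

By the upper bound in Theorem 1, we may assume that $N$ is large, that $\mathcal E\le\phi$, and that $D_T\le\phi\sqrt N$. Thus

$$
D(P^+\|Q^+)\le1,\quad(1-\phi)D(P^-\|Q)\le\phi,\quad I_j\le\alpha_j\phi(N+1),\quad D_T\le\phi\sqrt N. \tag{15}
$$

Define

$$
W_j(t,f_j)=Q(S\mid T=t,F_j=f_j),\qquad W=\max_jW_j(T,F_j).
$$

So $W_j$ is the chance that the value $f_j$ leads to success when all other resources are replaced by noise. The next two lemmas bound $W$ from above and from below.

**Lemma 3 (Attribution of Success).** *Under (15), there are functions $g_j(F)\ge0$ summing to one, with $\mathbb E^+g_j=\alpha_j$, such that the following holds. If $u_j=\mathbb E_Q[g_j\mid F_j]$ and the index $J$ is drawn from $g(F)$, then*

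$$
\mathbb E^+(W-u_J)_+=O(N^{-1/2}).
$$

*Proof.* Put $\delta=e^{-\sqrt N}\ge p$ and

$$
w_j(f)=Q\big(\omega(F)=\omega(f)\mid F_j=f_j\big).
$$

On $S$ we have $W_j\ge w_j$. Under $Q^+$, given $F$, each element other than $\omega(F)$ lies in $T$ with probability $(k-1)/(|\Omega|-1)\le p$. So $W_j-w_j$ has $Q^+$-mean at most $\delta$, and (8) with $\Lambda=\sqrt N$ gives

$$
\mathbb E^+(W_j-w_j)=O(N^{-1/2}). \tag{16}
$$

Call $o\in\Omega$ *popular* if $Q_o:=Q(\omega(F)=o)\ge\delta^3$. Under $Q$, the target contains a popular element with probability at most $p\delta^{-3}$. Apply (8) to the $T$-marginals with $\Lambda=N-3\sqrt N$. Under $P$, the same event has probability at most $(D_T+\phi)/\Lambda$. Hence

$$
P^+(\omega(F)\text{ is popular})=O(N^{-1/2}). \tag{17}
$$

Let $H$ be the set of $f$ such that $\omega(f)$ is not popular and $w_j(f)\ge\delta$ for at least two indices $j$. By Markov's inequality, the event $\{Q(\omega(F)=o\mid F_j)\ge\delta\}$ has $Q$-probability at most $Q_o/\delta$. These events are independent under $Q$ for different $j$. Therefore

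$$
Q(H)\le m^2\sum_{o\text{ not popular}}Q_o^2/\delta^2\le m^2\delta .
$$

Applying (8) to $P^+$ and $Q^+$ with $\Lambda=\sqrt N$ gives

$$
\mathbb E^+Q(H\mid F_j)=O(N^{-1/2}). \tag{18}
$$

Let $G_j$ be the set of $f$ such that $j$ is the first index maximizing $w_i(f)$ and $w_j(f)\ge\delta$. On $S\cap G_j$ we have $W_j\ge\delta$, and Markov's inequality gives $Q(W_j\ge\delta)\le p/\delta$. Apply (8) to the $(T,F_j)$-marginals with $\Lambda=N-\sqrt N$:

$$
P^+(G_j)\le\frac{I_j+D_T+\phi}{\phi(N-\sqrt N)}\le\alpha_j+O(N^{-1/2}). \tag{19}
$$

Put $c_j=\min\{1,\alpha_j/P^+(G_j)\}$, with $c_j=1$ if $P^+(G_j)=0$. Start with the functions $c_j\mathbf 1_{G_j}$. Divide the remainder $1-\sum_ic_i\mathbf 1_{G_i}$ among them in proportion to the deficits $\alpha_j-c_jP^+(G_j)$, or arbitrarily if all deficits vanish. This defines $g_j\ge c_j\mathbf 1_{G_j}$ with $\mathbb E^+g_j=\alpha_j$.

Suppose that $f\in G_j$ and $\omega(f)$ is not popular. Every $f'$ with $f'_j=f_j$ and $\omega(f')=\omega(f)$ has $w_j(f')\ge\delta$, so it lies in $G_j\cup H$. Hence

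$$
w_j(f)\le Q(G_j\mid f_j)+Q(H\mid f_j)\le u_j(f_j)+1-c_j+Q(H\mid f_j).
$$

It follows that

$$
\big(\max_iw_i-u_J\big)_+\le\delta+\mathbf 1\{\omega(F)\text{ popular}\}+\sum_jQ(H\mid F_j)+\sum_j\mathbf 1_{G_j}\big(\mathbf 1\{J\ne j\}+1-c_j\big).
$$

The last sum has $P^+$-mean at most $2\sum_j(P^+(G_j)-\alpha_j)_+$. Now use (16)–(19). ∎

For $t$ with $P(S^c,T=t)>0$, put

$$
v_t=\exp\big(-D(P^-_{F\mid T=t}\,\|\,Q_F)\big),
$$

and put $v_t=1$ otherwise. Let $\mathcal T$ be the set of targets in the support of $P_T$ with $P(S^c\mid T=t)\ge N^{-1/3}$.

**Lemma 4 (Information Spent on Failure).** *Under (15),*

$$
\mathbb E^+\big[(v_T-W)_+\mathbf 1\{T\in\mathcal T\}\big]=O(N^{-1/2}).
$$

*Proof.* Put $\Lambda=N/(4m)$ and

$$
\pi=\frac{P(t)}{Q(t)},\qquad\pi_j=\frac{P(t,f_j)}{Q(t,f_j)},\qquad B_j=\{\pi_j\ge e^\Lambda\}.
$$

By (9) and (15), $P(B_j)=O(\phi)$ and $P(\pi<e^{-\Lambda})=O(\phi N^{-1/2})$. Outside these events, $P/Q=\pi^{1-m}\prod_j\pi_j\le e^{N/2}$. Since $Q(S)=\phi e^{-N}$, we obtain

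$$
P^+(\text{no }B_j\text{ occurs})=O(N^{-1/2}). \tag{20}
$$

We also have $e^\Lambda Q(B_j)\le P(B_j)$. Apply (8) to $P^-$ and $Q$, and multiply by $1-\phi$, to get

$$
P(B_j\cap S^c)=O(\phi/N). \tag{21}
$$

For $t\in\mathcal T$, draw $F'$ from $P^-_{F\mid T=t}$ and replace its $j$th coordinate by $f_j$. Let $q_j(t,f_j)$ be the probability that the result succeeds, meaning that $\omega(f_j,F'_{-j})\in t$. By conditional independence,

$$
P(S^c\mid T=t)\,(1-q_j)\le P\big(\omega(f_j,F_{-j})\notin t\mid T=t\big)=P(S^c\mid T=t,F_j=f_j).
$$

Since $P^+\le P/\phi$, equation (21) gives

$$
\mathbb E^+\big[(1-q_j)\mathbf 1_{B_j}\mathbf 1\{T\in\mathcal T\}\big]\le\frac{N^{1/3}}\phi P(B_j\cap S^c)=O(N^{-2/3}). \tag{22}
$$

Write $\ell=\log(1/v_t)$. Data processing for the same success event gives

$$
\ell\ge\mathrm{kl}(q_j\|W_j)\ge q_j\log(1/W_j)-h(q_j).
$$

If $q_j\ge1/2$, this implies $W_j\ge v_t\exp\big(-2(1-q_j)\ell-2h(q_j)\big)$. Since $v_t\le1$ and $v_t\ell\le1$,

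$$
v_t-W_j\le2(1-q_j)+2h(q_j)=O\big((1-q_j)^{3/4}\big).
$$

The same bound is trivial if $q_j<1/2$. By Jensen's inequality and (22), the event $B_j$ contributes $O(N^{-1/2})$ to the expectation in the lemma. Equation (20) covers the rest. ∎

We can now prove (14). Take $\psi$ from Lemma 1 with $d=D_T$, and take $g$, $u_j$ and $J$ from Lemma 3.

*The failure term.* Put $a_t=P(S,T=t)$, $b_t=P(S^c,T=t)$ and $\theta_t=\mathcal U(t)$. By the chain rule,

$$
(1-\phi)D(P^-\|Q)=\sum_tb_t\log\frac{b_t}{(1-\phi)\theta_tv_t}.
$$

Let $\tilde v_t=v_t$ on $\mathcal T$ and $\tilde v_t=1/N$ elsewhere. Outside $\mathcal T$ we have $b_t\le2N^{-1/3}a_t$. Replacing $v$ by $\tilde v$ therefore raises the sum by at most $2\phi N^{-1/3}\log N$.

Lemmas 3 and 4 give $\mathbb E^+(\tilde v_T-u_J)_+=O(N^{-1/2})$. Using Lemma 1(b), and then Lemma 1(a) with Jensen's inequality,

$$
\begin{aligned}
(1-\phi)D(P^-\|Q)&\ge\phi\,\mathbb E^+\psi(\tilde v_T)-2\phi N^{-1/3}\log N\\
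&\ge\phi\,\mathbb E^+\psi(u_J)-O(\phi N^{-1/4}).
\end{aligned} \tag{23}
$$

*The success term.* Put $K=e^\psi$ and $V_j=\mathbb E_Q[u_j/K(u_j)]$. Each $V_j$ is positive because $\mathbb E^+g_j>0$. Draw $J$ from $g(F)$ under both $P^+$ and $Q^+$, which leaves their divergence unchanged. Then

$$
\mathbb E_{Q^+}\frac{\alpha_J}{V_JK(u_J)}=\sum_j\frac{\alpha_j}{V_j}\,\mathbb E_Q\frac{g_j}{K(u_j)}=1 .
$$

Since $J$ has law $\alpha$ under $P^+$, inequality (7) gives

$$
D(P^+\|Q^+)\ge\sum_j\alpha_j\log\frac{\alpha_j}{V_j}-\mathbb E^+\psi(u_J). \tag{24}
$$

*Combining the terms.* Add $\phi$ times (24) to (23). The terms containing $\psi(u_J)$ cancel, leaving

$$
\mathcal E\ge\phi\sum_j\alpha_j\log\frac{\alpha_j}{V_j}-O(\phi N^{-1/4}).
$$

Apply the rearrangement inequality, then Lemma 2 under $Q$, and then Lemma 1(c):

$$
\phi\sum_j\alpha_j\log\frac{\alpha_j}{V_j}\ge\phi\sum_j\alpha_j\log\frac{\alpha_j}{V_{(j)}}\ge\phi\Big(D(\alpha\|A)+\sum_j\alpha_j\psi(R_j)\Big)\ge\Delta-\epsilon .
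$$

The implied constants do not depend on $\psi$, so we may let $\epsilon\to0$. This proves (14) and hence (4). Inequality (5) follows from $\mathrm{kl}(\phi\|p)\ge\phi I_\Omega-h(\phi)$. ∎

### Proof of Theorem 3

*Lower bound.* Fix $\epsilon>0$. Take a minimizer in (3), and mix its pair $(\nu,\theta)$ with a small amount of $(\alpha,\alpha)$. By convexity we obtain positive vectors $A,\nu,\theta$ with objective at most $\Delta+\epsilon$. Put $\eta_j=a_j+b_j$.

If $d=0$, then $\eta=\theta$, and we set $d'=0$. If $d>0$, then $D(\eta\|\theta)<d$, and we choose $d'\ge0$ with

$$
d-\epsilon<D(\eta\|\theta)+d'<d .
$$

Let $|\Omega|=n$ and $k=1$. If $d>0$, reserve one element $o$ and give it prior probability $d'/\log n$. Divide the other elements into blocks $\Omega_j$ of size $\theta_jn+O(1)$. Spread the remaining probability so that each element of $\Omega_j$ has weight proportional to $\eta_j/\theta_j$. Block $j$ then has probability $(1-d'/\log n)\eta_j+O(1/n)$.

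If $d=0$, this prior is uniform. Otherwise $D_T\to D(\eta\|\theta)+d'<d$. In both cases $D_T\le d$ for large $n$.

Let $\mu_j$ be the law that abstains with probability $R_{j+1}/R_j$ and otherwise names a uniform element of $\Omega_j$. If the target is $o$, every resource names it. If the target lies in $\Omega_j$, the resources act independently as follows.

- Each resource $i<j$ abstains.
- Resource $j$ names the target with probability $s_j$, and otherwise draws from $\mu_j$.
- Each resource $i>j$ draws from $\mu_i$.

The algorithm follows the first resource that does not abstain. Hence

$$
\phi_{TL}\log n\ge d'+\sum_j\eta_js_j(\log n-d')-o(1). \tag{25}
$$

Conditioning on whether the target is $o$, we have

$$
I_j\le h(d'/\log n)+\mathbb E\big[D(P_{F_j\mid T}\|\mu_j)\,\mathbf 1\{T\ne\{o\}\}\big].
$$

Provided that $s_j\to a_j/\eta_j\in(0,1)$, the right side equals $\eta_js_j(\log n-d')+c_j+o(1)$, where

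$$
c_j=a_j\log\frac{a_j\theta_jR_j}{\eta_jA_j}+b_j\log\frac{b_j}{\eta_j}+\sum_{l>j}\eta_l\log\frac{R_j}{R_{j+1}} .
$$

Define $s_j$ by

$$
\eta_js_j(\log n-d')=a_j\log n-c_j-\epsilon .
$$

Then $s_j\to a_j/\eta_j$, and $I_j\le\alpha_j\phi I_\Omega$ for large $n$.

Summed over $j$, the last terms of $c_j$ telescope to $-\sum_l\eta_l\log R_l$. So $\sum_jc_j$ equals (6) minus $D(\eta\|\theta)$, and it is at most $\Delta+\epsilon-h(\phi)-D(\eta\|\theta)$. Substituting into (25) gives

$$
\phi_{TL}\log n\ge\phi\log n+d+h(\phi)-\Delta-(m+2)\epsilon-o(1).
$$

Since $\epsilon$ is arbitrary, the lower bound follows.

*Upper bound.* Choose admissible problems whose success probabilities $\phi_n$ are within $(\log n)^{-2}$ of $\phi_n^*$. The lower bound and the Fano bound $\phi_n\log n\le\sum_jI_j+d+\log2$ show that $\phi_n\to\phi$. They also show that $I_j/\log n\to\alpha_j\phi$ for each $j$. Thus all resources are eventually informative, and their sorted shares $\alpha^{(n)}$ tend to $\alpha$.

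The cost is lower semicontinuous and nonincreasing in its last argument. Hence

$$
\liminf_{n\to\infty}\Delta(\phi_n,\alpha^{(n)},D_T)\ge\Delta(\phi,\alpha,d).
$$

Since $N=\log(n\phi_n)\to\infty$, inequality (5) gives

$$
\phi_n\log n\le\phi\log n+d+h(\phi)-\Delta(\phi,\alpha,d)+o(1).\qquad∎
$$
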